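\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\pmt}{\operatorname{pm}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE\bfseries How Fast Ties Close the Locality Gap\\[4pt]
of Matchable Semi-Matchings}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A search that moves unit tasks between servers one at a time gets stuck
only because it refuses ties. We ask how quickly the loss disappears when
moves are tried at random and ties are accepted. We assume that some
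assignment gives every task its own server, that each task is eligible for
at most $d$ servers, and that initial loads are at most $K$, with
$d,K\geq2$ fixed. Every eligible pair is tried at rate one. Over instances
of all sizes, the worst expected ratio to the optimal total completion
time at time $t$ is $1+\Theta(t^{-1/2})$ for $d=2$ and
$1+(\ln\varphi+o(1))/\ln t$ for $d=3$, where $\varphi$ is the golden ratio.
For larger $d$ the excess has order $1/\ln t$, with upper and lower
constants both asymptotic to $\ln d$. The logarithmic rates follow from a
law for individual instances. From the worst start, the expected excess
cost counts the zeros of the matching polynomial in $(0,t^{-1/2}]$, up to
an arbitrarily small change of exponent, a factor $1+o(1)$, and an error
per task that is polynomially small in $t$.
\end{abstract}

\section{Introduction}

Consider tasks of unit length, each with a list of servers on which it may
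run. Tasks that share a server wait for one another. If the lists allow
every task to have a server to itself, all of this waiting is avoidable.
A simple way to reduce it is to offer a task another server from its list,
and to accept the offer when the total completion time falls.

This rule can stop short of the optimum. Gałązka and Wdowicka~\cite{gw}
computed exactly how far short, even when up to $r$ tasks may move
together. Their worst instances are trees with at most two servers on each
list, so longer lists do not increase the loss.

Their smallest example suggests a remedy other than larger moves. Three
servers stand in a row with loads $2,1,0$. One task is tied to the first
server, and each of the other two may step one place to the right. Neither
step lowers the cost. Neither raises it, however, and after either one the
other becomes an improvement. A search that accepts ties therefore reaches
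the optimum, and the same is true on every such instance. The obstacle is
now time, since a search that accepts a tie also accepts its reversal.
We ask how much of the loss remains after each offer has been made about
$t$ times. The answer depends sharply on the length of the lists.

In graph terms, tasks are \emph{clients}, the lists define a bipartite
graph, and an assignment is a \emph{semi-matching}~\cite{harvey}. The
instance is \emph{matchable} if some matching covers all clients. In
\emph{plateau search}, each edge of the graph is tried at rate one, and its
client moves to its server unless the cost would rise. We study the worst
expected approximation ratio at time $t$, over matchable instances of all
sizes and all starts with loads at most a fixed number $K$.

\subsection{Results and proof method}

With at most two choices per client, the worst ratio is
$1+\Theta(t^{-1/2})$. With three choices it is
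\[
 1+\frac{\ln\varphi+o(1)}{\ln t},\qquad \varphi=\frac{1+\sqrt5}2 .
\]
A third choice thus raises the time needed for ratio $1+\eps$ from
$\Theta(\eps^{-2})$ to $\varphi^{(1+o(1))/\eps}$. For fixed $d\geq4$
choices the excess still has order $1/\ln t$, and we determine its
coefficient up to a factor tending to one as $d$ grows. No bound on server
degrees is needed. On forests the excess decays polynomially for every
fixed $d$, so trees cease to be the worst instances as soon as $d\geq3$.

The logarithmic rates come from a theorem about each individual instance.
Roughly, a small positive zero $\theta$ of the matching polynomial accounts
for one unit of excess cost that can survive until time $\theta^{-2}$.
For the upper bound, an entropy calculation finds a time at which the
search is almost stationary. We then compare the current assignment with a
random matching and route a flow along their alternating paths. For the
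lower bound, we start from a distribution that the search can change only
slowly. The golden ratio enters through an extremal bound on perfect
matchings. The case of two choices uses coalescing random walks.

\subsection{Related work}

Czygrinow et al.~\cite{czygrinow} bound the cost of semi-matchings with no
short improving path. The exact ratios on matchable instances are
in~\cite{gw}; at load cap two the ratio is $1+1/(r+2)$. We use the class of
instances, the comparison graph and the path example of that paper.
Berenbrink et al.~\cite{bklm} determine the balancing time of our acceptance
rule when every server is eligible for every client. Czumaj, Riley and
Scheideler~\cite{crs} analyze a related process with two random choices per
client. Here the eligibility graph is chosen by an adversary.

The closest dynamical results concern maximum matching. Sasaki and
Hajek~\cite{sh} and Jerrum and Sinclair~\cite{js} show that a Metropolis
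chain at a suitable temperature finds a nearly maximum matching in
polynomial time. Giel and Wegener prove such a guarantee for searches that
reject all worsening steps~\cite{giel1}, and a polynomial bound for exact
optimization on trees~\cite{giel2}. Both \cite{sh} and \cite{giel1} also
construct graphs on which exact optimization takes exponential time.
Recent mixing bounds~\cite{chen} are near-linear for fixed degree and edge
activity, and Yoshida and Zhang~\cite{yz} approximate maximum matchings by
sampling at an activity exponential in $1/\eps$. These works treat other
chains, on general graphs. For our chain and class we obtain a number of
trials linear in the number of clients, with no temperature to tune, and
upper and lower bounds on its dependence on $\eps$ that agree as described
above.

Several tools have clear precedents. The encoding in Lemma~\ref{lem:idle}
adapts that of~\cite{js}. Liu et al.~\cite{liu} use small entropy production
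to analyze reversible chains before they mix; Lemma~\ref{lem:entropy} is a
version for a chain with irreversible steps. Static error bounds of order
$1/\ln(\text{activity})$ for random matchings, and the distribution of the
zeros of the matching polynomial, appear in~\cite{bls,acfk}. Horak and
Kim~\cite{hk} prove a sharp Fibonacci bound on perfect matchings in
connected cubic graphs. We need a bound in which only one side has bounded
degree, and prove it directly. To our knowledge, the two-sided relation
between the zeros and the progress of the search is new, as are the rates
in Theorem~\ref{thm:main}.

\section{Model and main statements}

Let $G=(U,V,E)$ be a finite simple bipartite graph with $n=|U|\geq1$
clients. We always assume that some matching covers $U$, and we fix one
such matching $B$. An assignment $M$ sends each client $u$ to an adjacent
server $M(u)$. If $a_v$ is the load of server $v$, the cost is
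$C(M)=\sum_v a_v(a_v+1)/2$, and the optimum is $n$. A server of load zero is
\emph{idle}. We split the excess cost as
\begin{equation}\label{eq:split}
 C(M)-n=D(M)+D'(M),\qquad
 D(M)=\sum_v(a_v-1)_+,\qquad
 D'(M)=\sum_{v:\,a_v\geq3}\binom{a_v-1}2 .
\end{equation}
Exactly $n-D(M)$ servers are occupied.

Transferring one client from a server of load $a$ to a server of load $b$
lowers the cost by $a-b-1$. A \emph{move} is an ordered pair $(M,M')$ of
assignments related by such a transfer with $a>b$. It is \emph{neutral} if
$a=b+1$ and \emph{improving} otherwise. The reverse of a neutral move is
neutral. No move increases the maximum load, or $\sum_v g(a_v)$ for a convex
function $g$. In particular, no move increases $C$, $D$ or $D'$.
A \emph{descent} is a sequence of consecutive moves in which the last is
improving and all others are neutral.

Given an assignment $M$ and a matching $P$, a \emph{$P$-chain} of length
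$\ell\geq1$ is a path $v_0,u_1,v_1,\ldots,u_\ell,v_\ell$ such that
\[
 u_jv_{j-1}\in P,\quad M(u_j)=v_j\quad(1\leq j\leq\ell),\qquad
 a_{v_0}=0,\quad a_{v_1}=\dots=a_{v_{\ell-1}}=1,\quad a_{v_\ell}\geq2 .
\]
Moving $u_j$ to $v_{j-1}$ for $j=1,\ldots,\ell$ in turn is a descent.

\begin{lemma}[Supply of descents]\label{lem:chains}
Distinct $P$-chains have no client in common, and there are at least
$D(M)-(n-|P|)$ of them. In particular, every nonoptimal assignment has a
descent.
\end{lemma}
\begin{proof}
A chain can be traced in both directions from any one of its clients,
because $P$ is a matching and interior servers have load one. Next, choose
one client on each occupied server. This gives a matching $\widehat M$ with
$n-D(M)$ edges. The symmetric difference of $\widehat M$ and $P$ contains at
least $|P|-|\widehat M|$ disjoint augmenting paths for $\widehat M$. Each
joins an idle server to an unchosen client, whose server has load at least
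two. Follow the path from its idle end to the first client on a server of
load at least two, and append that server. The result is a chain. For the
last statement take $P=B$.
\end{proof}

In plateau search, every edge $uv$ has an independent Poisson clock of rate
one. When it rings, $u$ is transferred to $v$ if this is a move. Thus every
move has rate one. Let $M_t$ be the assignment at time $t$, and put
\[
 X_{G,K}(t)=\max_{M_0}\Ex\,C(M_t)-n,\qquad
 \Gamma_{d,K}(t)=1+\sup_G\frac{X_{G,K}(t)}n .
\]
The maximum is over starts with all loads at most $K$. The supremum is over
matchable graphs with client degree at most $d$.

\begin{theorem}[Decay of the gap]\label{thm:main}
Fix $K\geq2$ and let $t\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For two choices,
 $\displaystyle\frac1{11}\leq\liminf\sqrt t\,(\Gamma_{2,K}(t)-1)
 \leq\limsup\sqrt t\,(\Gamma_{2,K}(t)-1)\leq7$.
\item For three choices,
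 \[
 \boxed{\Gamma_{3,K}(t)=1+\frac{\ln\varphi+o(1)}{\ln t}.}
 \]
\item For each fixed $d\geq4$, the lower and upper limits of
 $(\Gamma_{d,K}(t)-1)\ln t$ lie between
 \[
 \max\Bigl\{\ln\varphi,\ \ln d-\ln\ln d-\frac43\Bigr\}
 \qquad\text{and}\qquad\frac{\ln(d!)}d .
 \]
\end{enumerate}
\end{theorem}

Let $m_j$ count the matchings of $G$ with $j$ edges. Heilmann and
Lieb~\cite{hl} proved that the matching polynomial
$\sum_j(-1)^jm_jx^{|U|+|V|-2j}$ has only real zeros. Since $m_0=1$ and
$m_n>0$, this gives
\[
 Z(s):=\sum_{k=0}^nm_{n-k}s^k=\prod_{i=1}^n(s+\lambda_i),\qquad
 0<\lambda_1\leq\dots\leq\lambda_n,
\]
where the numbers $\sqrt{\lambda_i}$ are the positive zeros. Write
$N_G(\sigma)=|\{i:\lambda_i\leq\sigma\}|$.

\begin{theorem}[Excess cost and small zeros]\label{thm:zeros}
Fix $d,K\geq2$ and $0<\delta<1$. There are $A,c>0$, depending only on
$d,K,\delta$, such that for every matchable $G$ with client degree at most
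$d$ and every $t\geq2$,
\[
 \boxed{\Bigl(1-\frac A{\ln t}\Bigr)N_G(t^{-1-\delta})-Ant^{-c}
 \ \leq\ X_{G,K}(t)\ \leq\ N_G(t^{-1+\delta})+Ant^{-c}.}
\]
\end{theorem}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of
Theorem~\ref{thm:zeros}. Section~\ref{sec:degree} deduces parts (ii) and
(iii) of Theorem~\ref{thm:main}, and Section~\ref{sec:two} proves part (i).

\section{An entropy certificate}\label{sec:upper}

For a real function $f$ on assignments and a move $e=(M,M')$, define
\[
 \nabla f(e)=\begin{cases}f(M)-f(M')&\text{if $e$ is neutral},\\
 f(M)&\text{if $e$ is improving},\end{cases}
 \qquad \En(f)=\sum_e\nabla f(e)^2 .
\]
The sum includes both directions of each neutral move. Every descent
$e_1,\ldots,e_\ell$ from $M$ satisfies
\begin{equation}\label{eq:tele}
 f(M)=\sum_{i=1}^\ell\nabla f(e_i).
\end{equation}
We show that the law $\mu$ of the search has small $\En(\sqrt\mu)$ at some
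time, and then bound the expected cost in terms of this quantity.

\begin{lemma}[An almost stationary time]\label{lem:entropy}
Suppose client degrees are at most $d$ and the loads of $M_0$ are at most
$K$. Let $\mu_\tau$ be the law of $M_\tau$. For every $t\geq1$ there is
$\tau\in(0,t]$ with
\[
 \En(\sqrt{\mu_\tau})\leq nq(t),\qquad q(t):=\frac{2d+K\ln t}t .
\]
\end{lemma}
\begin{proof}
For $\tau>0$, the law $\mu_\tau$ is positive exactly on the assignments
reachable from $M_0$. Moves starting elsewhere contribute nothing to
$\En(\sqrt{\mu_\tau})$, because neutral moves are reversible, so we ignore
them. The entropy $H(\tau)=-\sum_M\mu_\tau(M)\ln\mu_\tau(M)$ is continuous,
with $H(0)=0$, $H(t)\leq n\ln d$, and
\[
 H'(\tau)=\sum_{\text{moves }(M,M')}p\ln\frac p{p'},\qquad
 p=\mu_\tau(M),\quad p'=\mu_\tau(M').
\]
A neutral move and its reverse together contribute
$(p-p')\ln(p/p')\geq4(\sqrt p-\sqrt{p'})^2$. For an improving move, the
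inequality $\ln y\geq1-1/y$ gives
\[
 p\ln\frac p{p'}=p\ln\frac{tp}{p'}-p\ln t\geq p-\frac{p'}t-p\ln t .
\]
At most $n(d-1)$ moves end at any one assignment. Hence
\[
 H'(\tau)\geq\En(\sqrt{\mu_\tau})-\frac{n(d-1)}t-J(\tau)\ln t,
\]
where $J(\tau)$ is the sum of $p$ over improving moves. The integral of $J$
over $[0,t]$ is the expected number of improvements, which is at most
$C(M_0)-n\leq Kn$. Therefore
\[
 \int_0^t\En(\sqrt{\mu_\tau})\,d\tau
 \leq n\ln d+n(d-1)+Kn\ln t<ntq(t).\qedhere
\]
\end{proof}

\subsection{Descents from idle servers}

\begin{lemma}\label{lem:idle}
For every probability distribution $\mu$ on assignments and every $s>0$,
\[
 \Ex_\mu D\leq\sum_{i=1}^n\frac s{s+\lambda_i}
 +\sqrt{\frac{n\,\En(\sqrt\mu)}s}.
\]
\end{lemma}
\begin{proof}
Put $f=\sqrt\mu$. Draw $M$ from $\mu$, and independently draw a matching $P$
with probability $\pi(P)=s^{n-|P|}/Z(s)$. Let $\mathcal C$ be the set of
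$P$-chains of $M$. Since $\Ex(n-|P|)=sZ'(s)/Z(s)$, Lemma~\ref{lem:chains}
gives
\begin{equation}\label{eq:many}
 \Ex|\mathcal C|\geq\Ex_\mu D-\sum_i\frac s{s+\lambda_i}.
\end{equation}

Fix a move $e$, starting at an assignment $M^*$. Consider all triples
consisting of an assignment $M$, a matching $P$, and a $P$-chain of $M$ whose
descent uses $e$. We claim that the sum of $\pi(P)$ over these triples is at
most $1/s$. If $e$ is the $i$th move of the descent, put
\[
 P'=\bigl(P\setminus\{u_jv_{j-1}:1\leq j\leq i\}\bigr)
 \cup\{u_jv_j:1\leq j<i\}.
\]
This is a matching with $\pi(P')=s\pi(P)$. It covers
$v_1,\ldots,v_{i-1}$ and misses $v_0$. The triple can be recovered from $e$
and $P'$ as follows. Start at $v_{i-1}$, the destination server of $e$.
Repeatedly pass to the $P'$-partner of the current server and then to that
client's server under $M^*$, stopping at a server missed by $P'$. This lists
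$v_{i-1},u_{i-1},\ldots,u_1,v_0$, which determines $M$, $P$ and the chain.
The claim follows because $\sum_{P'}\pi(P')=1$.

By~\eqref{eq:tele}, a chain of length $\ell$ satisfies
$f(M)^2/\ell\leq\sum_i\nabla f(e_i)^2$. Multiply by $\pi(P)$ and sum over
all triples. The claim yields
$\Ex\sum_{\mathcal C}1/\ell\leq\En(f)/s$. Also
$\sum_{\mathcal C}\ell\leq n$, since chains share no clients. By
Cauchy--Schwarz, $(\Ex|\mathcal C|)^2\leq n\En(f)/s$. Combine this
with~\eqref{eq:many}.
\end{proof}

\subsection{Descents from heavy servers}

Call a server \emph{heavy} if its load is at least three, and let $W(M)$
count the heavy servers. Under the load cap, $D'\leq K^2W$.

\begin{lemma}\label{lem:heavy}
If client degrees are at most $d\geq2$, then for every distribution $\mu$
on assignments and every integer $L\geq1$,
\[
 \Ex_\mu W\leq n2^{-L}+12(d-1)^{L-1}\En(\sqrt\mu).
\]
\end{lemma}
\begin{proof}
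Given $M$, draw an arc from $M(u)$ to $B(u)$ for each client $u$, including
loops. Server $v$ has outdegree $a_v$ and indegree at most one. A \emph{run}
is a directed walk with at least one arc that starts at a heavy server,
passes only through servers of load two, and ends at a server whose load is
not two. It is \emph{blocked} if its last server is heavy.

Tracing incoming arcs backwards shows that each heavy server ends at most
one run. So at most $W$ runs are blocked. At least $3W$ arcs leave heavy
servers, and hence at least $2W$ of them begin no blocked run. Call these
arcs \emph{free}.

Extend each free arc at random, choosing one of the two outgoing arcs
uniformly at every server of load two. Indegrees are at most one, so no
server repeats, and the run ends at load zero or one. Move the clients of
its arcs to their $B$-servers in order, stopping at the first improvement.
This is a descent. If the initial load is three, only the last arc gives an
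improvement; if it is larger, the first arc does.

A run has more than $L$ arcs only if its $L$th arc enters a server of load
two. There are at most $n/2$ such servers. Each can be reached in this way
from at most one free arc, with probability $2^{1-L}$. The expected number
of runs with at most $L$ arcs is therefore at least $2W(M)-n2^{-L}$. With
$f=\sqrt\mu$, the descent of each such run satisfies
\begin{equation}\label{eq:weighted}
 f(M)^2\leq2\sum_i i^2\,\nabla f(e_i)^2,
\end{equation}
by~\eqref{eq:tele}, Cauchy--Schwarz and $\sum i^{-2}<2$.

Suppose that a given move $e$ occurs in position $i$ of a descent. If $i>1$,
the previous client moved is the $B$-partner of the server that $e$ leaves,
and it came from one of at most $d-1$ servers. Continuing backwards gives at
most $(d-1)^{i-1}$ possibilities for $M$ and the first $i$ arcs. Each is
followed with probability $2^{1-i}$. Summing~\eqref{eq:weighted} over $M$ and
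its runs with at most $L$ arcs, and taking expectations, gives
\[
 2\Ex_\mu W-n2^{-L}\leq2\En(f)\sum_{i=1}^Li^2\Bigl(\frac{d-1}2\Bigr)^{i-1}.
\]
Finally, $\sum_{i\geq1}i^22^{1-i}=12$.
\end{proof}

We now prove the upper bound in Theorem~\ref{thm:zeros}. Take $\tau$ from
Lemma~\ref{lem:entropy}, and set
\[
 \sigma=t^{-1+\delta},\qquad s=t^{-1+\delta/2},\qquad
 L=\Bigl\lceil\frac{\ln t}{2\ln d}\Bigr\rceil .
\]
Each term $s/(s+\lambda_i)$ is at most one, and is at most $s/\sigma$ when
$\lambda_i>\sigma$. Lemmas~\ref{lem:idle} and~\ref{lem:heavy} give
\begin{align*}
 \Ex D(M_\tau)&\leq N_G(\sigma)+nt^{-\delta/2}
   +nt^{-\delta/4}\sqrt{2d+K\ln t},\\
 \Ex D'(M_\tau)&\leq K^2n\bigl(t^{-\ln2/(2\ln d)}+12\sqrt t\,q(t)\bigr).
\end{align*}
Since $C(M_t)\leq C(M_\tau)$, the bound follows from~\eqref{eq:split}.

\section{Random starts attaining the bound}\label{sec:lower}

Let $\Omega$ be the set of assignments with all loads at most two. The
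search cannot leave $\Omega$. On this set $C-n=D$, and every improving move
lowers $D$ by exactly one. Put $Y(s)=\sum_{M\in\Omega}s^{D(M)}$.

\begin{lemma}\label{lem:partition}
If client degrees are at most $d$, then
$(1+s)^{-n}Z(s)\leq Y(s)\leq Z(ds)$ for all $s>0$.
\end{lemma}
\begin{proof}
If $M\in\Omega$ has $D(M)=k$, deleting one client from each server of load
two leaves a matching with $n-k$ edges. Each such matching arises from at
most $d^k$ assignments. This proves the upper bound.

Conversely, given a matching $P$, send every uncovered client $u$ to $B(u)$.
The result is some $M\in\Omega$. For fixed $M$, the matching $P$ is
determined by its set of uncovered clients. That set must contain the
$B$-partners of the $D(M)$ servers of load two. The matchings that produce
$M$ thus have total weight $\sum s^{n-|P|}\leq s^{D(M)}(1+s)^n$.
\end{proof}

Draw $M_0$ from $\nu(M)=s^{D(M)}/Y(s)$ on $\Omega$, and let $\mathcal L$ be
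the generator of the search on $\Omega$. In $\nu\mathcal L$, each neutral
move cancels with its reverse. At most $nd$ improving moves enter any $M'$,
and each starts at an assignment of probability $s\nu(M')$. Hence
$\nu\mathcal L\leq nds\,\nu$ entrywise. The matrix $\exp(t\mathcal L)$ is
nonnegative, so the law $\mu_t=\nu\exp(t\mathcal L)$ satisfies
$\mu_t'\leq nds\,\mu_t$. Consequently
\begin{equation}\label{eq:density}
 \mu_t\leq\exp(ndst)\,\nu .
\end{equation}

Let $0<\sigma<s$ and $\rho=\sigma/(ds)<1$. Jensen's inequality,
\eqref{eq:density} and Lemma~\ref{lem:partition} give
\[
 \rho^{\Ex D(M_t)}\leq\Ex\rho^{D(M_t)}
 \leq\exp(ndst)\frac{Y(\sigma/d)}{Y(s)}
 \leq\exp\bigl(ns(dt+1)\bigr)\prod_{i=1}^n\frac{\sigma+\lambda_i}{s+\lambda_i}.
\]
Every factor in the product is at most one, and those with
$\lambda_i\leq\sigma$ are at most $2\sigma/s$. Some deterministic start is at
least as bad as the random one. Taking logarithms, we obtain for all
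$K\geq2$
\[
 X_{G,K}(t)\geq
 \frac{N_G(\sigma)\ln\bigl(s/(2\sigma)\bigr)-ns(dt+1)}{\ln(ds/\sigma)} .
\]
Choose $\sigma=t^{-1-\delta}$ and $s=t^{-1-\delta/2}$. The coefficient of
$N_G(\sigma)$ is at least $1-2\ln(2d)/(\delta\ln t)$, and the subtracted term
is at most $n(d+1)t^{-\delta/2}/\ln d$. This completes the proof of
Theorem~\ref{thm:zeros}.

\section{Small zeros and dependence on the degree}\label{sec:degree}

It remains to find how many small zeros an instance can have. The ratio
$m_{n-k}/m_n$ is the $k$th elementary symmetric function of the numbers
$1/\lambda_i$. Therefore, for $1\leq k\leq n$,
\begin{equation}\label{eq:ratios}
 \lambda_k^{-k}\leq\frac{m_{n-k}}{m_n},\qquad
 \lambda_k\leq\frac{n\,m_{n-k+1}}{m_{n-k}} .
\end{equation}
The first inequality keeps only the term with indices $1,\ldots,k$. The
second holds because each set of $k$ indices contains an index at least $k$.

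\subsection{A golden-ratio bound on perfect matchings}

Write $\pmt(H)$ for the number of perfect matchings of a bipartite graph
$H$. If $\pmt(H)>0$, its \emph{blocks} are the subgraphs induced by the
components of the union of all perfect matchings. We use two standard
facts~\cite[Chapter 4]{lp}. First, $\pmt$ is multiplicative over blocks.
Second, within a block, every nonempty proper subset of either side has
more neighbors than elements.

When client degrees are at most three, call a nonempty set of clients
\emph{closed} if all its members have degree three and it has exactly as
many neighbors as elements. A set that is closed in a subgraph is also
closed in the whole graph.

\begin{lemma}\label{lem:golden}
Let $H$ have $h$ clients, $h$ servers, client degree at most three, and no
closed set. Then $\pmt(H)\leq\varphi^h$.
\end{lemma}
\begin{proof}
We may assume that $H$ has a perfect matching and is connected. Put
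$x=\sqrt\varphi$. Let $g$ be the number of edges, and let $b$ be the number
of blocks consisting of a single edge. We prove by induction on $h$ that
\begin{equation}\label{eq:induction}
 \pmt(H)\leq x^{g-h+1-b}.
\end{equation}
This suffices: the set of all clients is not closed, so $g\leq3h-1$.

For $h=1$ both sides equal one. Suppose $H$ has $j\geq2$ blocks, with
$g_1,\ldots,g_j$ edges. Connectedness gives $g\geq\sum_ig_i+j-1$, and
multiplying the inductive bounds for the blocks proves~\eqref{eq:induction}.

Now let $H$ be a single block with $h\geq2$. Then $b=0$, all degrees are at
least two, and some client $u$ has exactly two neighbors $v,w$. Put
$H_v=H-u-v$ and $H_w=H-u-w$, so that
$\pmt(H)=\pmt(H_v)+\pmt(H_w)$. Both graphs have perfect matchings by Hall's
theorem. Each component of $H_v$ therefore has equally many clients and
servers, so its servers have a further neighbor in $H$. That neighbor can
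only be $u$, and the component must contain $w$. Thus $H_v$ is connected,
and likewise $H_w$.

Let $b_v,b_w$ count the single-edge blocks of $H_v,H_w$. The graph $H_v$ has
$g-\deg v-1$ edges, and similarly for $H_w$. Induction gives
\[
 \pmt(H)\leq x^{g-h+1}(x^{-\alpha}+x^{-\beta}),\qquad
 \alpha=\deg v+b_v,\quad\beta=\deg w+b_w .
\]
If $\deg v=2$, then $v$ has degree one in $H_w$, so $b_w\geq1$. The same
holds with $v$ and $w$ exchanged. Hence either $\alpha,\beta\geq3$, or one
of them is at least two and the other at least four. The induction closes
because
\[
 2x^{-3}<1,\qquad x^{-2}+x^{-4}=\varphi^{-1}+\varphi^{-2}=1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $G$ be matchable with client degree at most $d$. For $0\leq k\leq n$,
\[
 m_{n-k}\leq\binom nk^2\gamma^nm_n,
\]
where one may take $\gamma=(d!)^{1/d}$ in general, $\gamma=\varphi$ if
$d=3$, and $\gamma=1$ if $G$ is a forest.
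\end{lemma}
\begin{proof}
Augmenting a matching keeps its servers covered. So every matching lies in
a subgraph $G[U\cup T]$ that has a perfect matching, with $|T|=n$. Each
client-covering matching lies in exactly one such subgraph. By summing over
$T$, we may assume $|V|=n$.

Now $m_{n-k}$ is the sum of $\pmt(H)$ over the $\binom nk^2$ graphs $H$
obtained by deleting $k$ clients and $k$ servers. It is enough to show
$\pmt(H)\leq\gamma^nm_n$ when $\pmt(H)>0$. A forest has at most one perfect
matching. Br\`egman's theorem~\cite{bregman} states that
$\pmt(H)\leq\prod_u(\deg_H(u)!)^{1/\deg_H(u)}$, with the product over
clients, and each factor is at most $(d!)^{1/d}$.

For $d=3$, let $S$ be a maximal closed set of $H$, or the empty set if
there is none. Let $H_1$ be induced by $S$ and its neighbors, and let $H_2$
be induced by the remaining vertices. Then
$\pmt(H)=\pmt(H_1)\pmt(H_2)$. By maximality $H_2$ has no closed set, so
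$\pmt(H_2)\leq\varphi^n$. The set $S$ has the same neighbors in $G$ as in
$H$. A perfect matching of $G$ therefore restricts to one of $H_1$, and this
part can be replaced by any other perfect matching of $H_1$. Hence
$\pmt(H_1)\leq m_n$.
\end{proof}

Let $\sigma<1$, suppose $k=N_G(\sigma)\geq1$, and put $\kappa=k/n$. By
\eqref{eq:ratios}, Lemma~\ref{lem:count} and
$\binom nk\leq(\mathrm e/\kappa)^k$,
\begin{equation}\label{eq:kappa}
 \kappa\ln(1/\sigma)\leq\ln\gamma+2\kappa\ln(\mathrm e/\kappa).
\end{equation}
The right side is at most $\ln\gamma+2$. Thus $\kappa\to0$ as $\sigma\to0$,
uniformly in $G$, and the last term is $o(1)$. Theorem~\ref{thm:zeros} now
gives
\[
 \limsup_{t\to\infty}\,(\Gamma_{d,K}(t)-1)\ln t\leq\frac{\ln\gamma}{1-\delta}.
\]
Letting $\delta\to0$ proves the upper bounds in
Theorem~\ref{thm:main}(ii) and (iii).

\begin{corollary}[Forests]
For fixed $d,K\geq2$ there are $A,c>0$ such that $X_{G,K}(t)\leq Ant^{-c}$
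for all $t\geq2$ and all matchable forests with client degree at most $d$.
\end{corollary}
\begin{proof}
With $\gamma=1$, inequality~\eqref{eq:kappa} reads
$N_G(\sigma)\leq\mathrm en\sqrt\sigma$. Apply Theorem~\ref{thm:zeros} with
$\delta=1/2$.
\end{proof}

\subsection{Two constructions}

Take an acyclic directed graph on $n$ nodes. For each node $x$, create a
client $u_x$ and a server $v_x$. Make $u_x$ eligible for $v_x$, and for
$v_y$ whenever $x\to y$ is an arc. This instance is matchable. Its matchings
with $n-k$ edges correspond bijectively to families of $k$ node-disjoint
directed paths, where a single node counts as a path. Indeed, use $u_xv_y$
for each arc on a path and $u_xv_x$ for each node outside the paths.
Acyclicity ensures that every matching arises in this way. In particular,
$m_n=1$.

For three choices, use nodes $1,\ldots,n$ and all arcs $i\to i+1$ and
$i\to i+2$. The number of paths from $1$ to $n$ is the $n$th Fibonacci
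number, which is at least $\varphi^{n-2}$. By~\eqref{eq:ratios},
$\lambda_1\leq n\varphi^{2-n}$. Set
$n=\lceil(1+2\delta)\ln t/\ln\varphi\rceil$. For large $t$ we have
$\lambda_1\leq t^{-1-\delta}$, so Theorem~\ref{thm:zeros} gives
$X_{G,K}(t)\geq1-o(1)$. Dividing by $n$ and letting $\delta\to0$ gives the
lower constant $\ln\varphi$ for every $d\geq3$. This proves part (ii).

For $d\geq4$, use $h$ layers of $w=d-1$ nodes, with all arcs from each layer
to the next. Thus $n=wh$. Fix $1\leq k\leq d-2$, and write
$(w)_k=w(w-1)\cdots(w-k+1)$. Paths that cross every layer give
$m_{n-k}\geq((w)_k)^{h-1}$. A family of $k-1$ paths is specified by their
first nodes, their last layers, and at most $(w)_{k-1}$ choices between each
pair of consecutive layers. Hence
$m_{n-k+1}\leq(nh)^{k-1}((w)_{k-1})^{h-1}$, and
\[
 \lambda_k\leq n(nh)^{k-1}(d-k)^{1-h}.
\]
With $h=\lceil(1+2\delta)\ln t/\ln(d-k)\rceil$, Theorem~\ref{thm:zeros}
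gives $X_{G,K}(t)\geq k-o(1)$. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:layered}
 \liminf_{t\to\infty}\,(\Gamma_{d,K}(t)-1)\ln t\geq\frac k{d-1}\ln(d-k).
\end{equation}
The choice $k=d-\lceil d/\ln d\rceil$ is admissible for $d\geq4$. It makes
the right side at least
\[
 \Bigl(1-\frac d{(d-1)\ln d}\Bigr)(\ln d-\ln\ln d)
 \geq\ln d-\ln\ln d-\frac43 .
\]
This proves part (iii). The table gives the resulting bounds on the
coefficient of $1/\ln t$, using the better construction and the best $k$
in~\eqref{eq:layered}. Decimals are rounded outwards.
\begin{center}
\begin{tabular}{@{}lrrrrr@{}}
\toprule
Choices $d$ & 3 & 4 & 5 & 10 & 100\\
\midrule
Lower bound & $\ln\varphi$ & 0.481 & 0.549 & 0.924 & 2.439\\
Upper bound & $\ln\varphi$ & 0.795 & 0.958 & 1.511 & 3.638\\
\bottomrule
\end{tabular}
\end{center}

\section{Two choices per client}\label{sec:two}

For $d=2$, the error in Theorem~\ref{thm:zeros} is too large to identify the
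rate. View the clients as edges and loops of a multigraph on the servers.
Its components evolve independently. Fix a component with $p$ servers and
at least one client. Connectedness and matchability force it to have $p-1$
or $p$ clients. If $I$ counts its idle servers, its contribution to $D$ is
$I-1$ in the first case and $I$ in the second.

The next proof uses the classical duality between coalescing random walks
and the voter model; see~\cite[Chapter V]{liggett}.

\begin{lemma}\label{lem:walkers}
From every start, $\Ex[I_\tau\mathbf 1_{\{I_\tau\geq2\}}]\leq p/\sqrt\tau$
for all $\tau>0$.
\end{lemma}
\begin{proof}
Place a walker on each server. If client $u$ joins distinct servers $v,w$
and the clock of $uv$ rings, send all walkers at $v$ to $w$. Every idle
server always carries a walker. Indeed, $v$ is occupied after this ring.
The only server that can become idle is $w$. This requires $v$ to have been
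idle, in which case $w$ receives a walker.

Fix $v$. For $0\leq y\leq\tau$, let $S_y$ be the set of servers from which a
walker starting at time $\tau-y$ would be at $v$ at time $\tau$. Then
$S_0=\{v\}$. Reading the clocks backwards, each edge leaving $S_y$ adds its
outer endpoint at rate one and removes its inner endpoint at rate one.
Until $S_y$ is empty or contains all servers, its size is therefore a
simple symmetric random walk with total jump rate at least two.

The probability that neither has happened by time $\tau$ is at most the
probability that a rate-two walk from one avoids zero until then. By
reflection, this equals the probability that a rate-two walk from zero lies
in $\{0,1\}$ at time $\tau$. Fourier inversion and
$1-\cos\xi\geq2\xi^2/\pi^2$ on $[-\pi,\pi]$ bound it by
\[
 \frac1\pi\int_{-\pi}^\pi\exp\bigl(-2\tau(1-\cos\xi)\bigr)\,d\xi
 \leq\frac1{\sqrt\tau}.
\]
The sets $S_\tau$ for different $v$ are disjoint. If $I_\tau\geq2$, each idle
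server thus has a nonempty proper set $S_\tau$. Sum over $v$.
\end{proof}

When the component has $p$ clients, the last idle server must also
disappear. For this we use discrete forms of Ladyzhenskaya's inequality and
Stampacchia's truncation argument.

\begin{lemma}\label{lem:last}
If the component has $p$ clients and exactly one idle server, the expected
time to reach an optimum is at most $12p^2$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of assignments of the component with one idle
server. Each has one server of load two, which we call the double server.
Two assignments with equal loads differ by the reversal of cycles, and the
multigraph has only one cycle. So at most two assignments have a given
double server and a given idle server, and $|\Lambda|\leq2p^2$.

By Lemma~\ref{lem:chains}, each $M\in\Lambda$ has a $B$-chain of length at
most $p$. Its descent keeps the double server fixed until the last move.
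Moving the same clients in the opposite order is a descent that keeps the
idle server fixed. Let $f$ vanish outside $\Lambda$. Let $\alpha_v$ be the
maximum of $f^2$ over assignments with double server $v$, and let $\beta_w$
be the maximum over those with idle server $w$; empty maxima are zero.
Descents of the first kind for different $v$ share no move, and the same
holds for the second kind and different $w$. By~\eqref{eq:tele} and
Cauchy--Schwarz, both $\sum_v\alpha_v$ and $\sum_w\beta_w$ are at most
$p\En(f)$. Hence
\begin{equation}\label{eq:four}
 \sum_Mf(M)^4\leq2\sum_{v,w}\alpha_v\beta_w\leq2p^2\En(f)^2 .
\end{equation}

Let $\psi(M)$ be the expected time to reach an optimum from $M\in\Lambda$.
It is finite, and the sum of $\nabla\psi(e)$ over moves from $M$ equals one.
For $y\geq0$, put $f=(\psi-y)_+$ on $\Lambda$, and define
$F(y)=\sum_Mf(M)$ and $\omega(y)=|\{M\in\Lambda:\psi(M)>y\}|$.
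Every move from $\Lambda$ has $\nabla f\,\nabla\psi\geq(\nabla f)^2$.
Summing over these moves gives
\[
 F(y)=\frac12\sum_{e\text{ neutral}}\nabla f(e)\nabla\psi(e)
 +\sum_{e\text{ improving}}\nabla f(e)\nabla\psi(e)\geq\frac12\En(f).
\]
H\"older's inequality and~\eqref{eq:four} yield
$F^2\leq\omega^{3/2}(\sum f^4)^{1/2}\leq R\,\omega^{3/2}F$, where
$R=2\sqrt2\,p$. Thus $F\leq R\,\omega^{3/2}$. The function $F$ is piecewise
linear with slope $-\omega$, so $F^{1/3}$ decreases at rate at least
$1/(3R^{2/3})$ while it is positive. Therefore
\[
 \max\psi\leq3R^{2/3}F(0)^{1/3}\leq3R|\Lambda|^{1/2}\leq12p^2 .\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:walkers} at time $t/2$, and recall that $D$ never
increases. A component with $p-1$ clients contributes at most
$p\sqrt{2/t}\leq7(p-1)/\sqrt t$ to $\Ex D(M_t)$. By Lemma~\ref{lem:last} and
Markov's inequality, a component with $p$ clients contributes at most
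\[
 p\sqrt{2/t}+\min\{1,24p^2/t\}
 \leq(\sqrt2+\sqrt{24})\frac p{\sqrt t}\leq\frac{7p}{\sqrt t}.
\]
For $D'$, use its monotonicity, Lemma~\ref{lem:entropy}, and
Lemma~\ref{lem:heavy} with $d=2$ and $L\to\infty$. Altogether,
\[
 \Gamma_{2,K}(t)\leq1+\frac7{\sqrt t}+\frac{12K^2(4+K\ln t)}t\qquad(t\geq1).
\]

For the lower bound, take the path of~\cite{gw} with
$n=\lceil6\sqrt t\rceil+2$ clients. Client $u_1$ can use only $v_1$. For
$i\geq2$, client $u_i$ can use $v_{i-1}$ or $v_i$, and starts on $v_{i-1}$.
The double server starts at $v_1$ and the idle server at $v_n$. Until they
are adjacent, their positions are independent random walks with rate one in
each direction, with jumps off the path suppressed. Each displacement can be
realized by folding a walk on $\mathbb Z$ about $-1/2$, and so is at most the
absolute value of that walk.

Before an improvement can occur, one of the displacements must reach
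$3\sqrt t$. By Kolmogorov's maximal inequality, this happens by time $t$ with
probability at most $2\cdot2t/(9t)=4/9$. Hence
$\Gamma_{2,K}(t)\geq1+5/(9n)$. Since $5/54>1/11$, this completes the proof of
Theorem~\ref{thm:main}.

\begin{corollary}[Time for a given accuracy]
Fix $K\geq2$, and let $T_d(\eps)=\inf\{t:\Gamma_{d,K}(t)\leq1+\eps\}$.
As $\eps\to0$,
\[
 T_2(\eps)=\Theta(\eps^{-2}),\qquad T_3(\eps)=\varphi^{(1+o(1))/\eps}.
\]
For fixed $d\geq4$, the lower and upper limits of $\eps\ln T_d(\eps)$ obey
the bounds in Theorem~\ref{thm:main}(iii).
\end{corollary}
\begin{proof}
The function $\Gamma_{d,K}$ is nonincreasing, so the estimates of
Theorem~\ref{thm:main} can be inverted.
\end{proof}

By time $t$ the search makes at most $dnt$ trials in expectation. For fixed
$d$, $K$ and $\eps$, it therefore reaches expected ratio $1+\eps$ with
$O(n)$ expected trials.

\section{Concluding remarks}

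On matchable instances with bounded client degree and bounded initial
loads, accepting ties removes the locality gap at a rate independent of the
size of the instance. The rate separates classes that have the same gap
under strictly improving search. Two choices per client, or an acyclic
eligibility graph, give polynomial decay. Three choices already allow
logarithmic decay, and the Fibonacci instance is asymptotically the worst.

Two questions remain open. The first is to find the leading constants for
$d=2$ and $d\geq4$, where we have not shown that the limits exist. For
$d\geq4$, Theorem~\ref{thm:zeros} turns this into an extremal problem about
the small zeros of matching polynomials. The second is to treat instances
whose optimum has loads above one. Lemma~\ref{lem:entropy} does not use
matchability, but the comparison with a random matching would have to be
made at every load level.

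\end{document}
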